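# A Complexity Dichotomy for Troubleshooting Bounded-Size Cost Clusters with Conditional Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision theoretical troubleshooting seeks the order of repair actions with the least expected cost. With a single fault, independent actions and no questions, the "P-over-C" algorithm finds it, and the algorithm extends to cost clusters with inside information. In this paper we determine how far such extensions can go when the clusters have bounded size. The overhead of a cluster may depend on which of its actions have been performed, on their order, and on interruptions, which are always allowed and never lower the cost. Some orders may be forbidden. For every fixed finite collection of such cost schemes we prove a dichotomy. If each scheme is a submodular set function subject to ordinary precedence constraints, a P-over-C algorithm is optimal and takes $O(n\lg n)$ time for $n$ actions. Otherwise the problem is strongly NP-hard. We also give a polynomial-time approximation scheme when all orders are allowed and every cluster has a positive opening cost.

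## 1 INTRODUCTION

A troubleshooter has a faulty device and a list of repair actions, each with a cost and a probability of success. The actions are tried until one works. The best order is easy to find when

(a) exactly one fault is present,
(b) no two actions address the same fault,
(c) the cost of an action is unaffected by earlier actions, and
(d) no questions can be asked.

It is then optimal to sort by probability over cost (Smith, 1956; Kadane and Simon, 1977), whereas general troubleshooting is NP-hard (Vomlelová, 2003).

Assumption (c) fails as soon as the device has to be taken apart. Langseth and Jensen (2001) therefore introduced cost clusters, and Ottosen and Jensen (2010) proved that a P-over-C algorithm is optimal for trees of clusters with inside information. Horn (1972) and Sidney (1975) have related results in scheduling. Fokkink et al. (2019) extended Sidney's theory to submodular costs and solved the series-parallel case. On the other side, NP-hardness is known for clusters without inside information (Lín, 2011), for clusters forming an acyclic graph (Lín, 2013), and for OR-precedence constraints (Johannes, 2005). Each of these results concerns one particular model. They leave open which other relaxations of (c) admit an efficient algorithm.

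In this paper we answer that question for clusters of bounded size, keeping (a), (b), (d) and inside information. A *scheme* says which orders are allowed in a cluster and how its overhead depends on its own history. We require only that further actions and further interruptions never lower the overhead. For a fixed finite set of schemes, with action costs and probabilities as input, there are two possibilities (Theorem 4):

- Every scheme is a submodular set function subject to precedence constraints. Then a P-over-C algorithm is optimal.
- Some scheme is not of this form. Then the problem is strongly NP-hard, even if the device consists only of top-level actions and unconnected clusters with that one scheme.

So unless P = NP, no efficient algorithm solves any case in this family that P-over-C does not already solve. Section 6 gives an approximation scheme when all orders are allowed and opening costs are positive. Section 7 carries the dichotomy over to trees of any depth, for set-function schemes that allow all orders.

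The first half of the dichotomy follows from the theory of Sidney and of Fokkink et al., and we include a short proof. The contribution is the second half. We are not aware of an earlier classification of this kind in troubleshooting or scheduling. It resembles the dichotomies for valued constraints (Cohen et al., 2006), but our clusters share no variables and interact only by delaying one another. The proof borrows two ideas. Our dominant plans are a deterministic version of Whittle's (1980) condition for bandit superprocesses (see also Glazebrook, 1982), and the convex quadratic form of weighted completion time was exploited by Skutella (2001).

## 2 PRELIMINARIES

There are $n$ actions. Action $\alpha$ has a cost $C_\alpha>0$ and a repair probability $P_\alpha>0$. We use the following assumptions throughout.

**1** (Single fault and independent actions). *Exactly one action will repair the device, and it is $\alpha$ with probability $P_\alpha$.*

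**2** (Inside information). *After each action we learn at no cost whether it worked. Nothing else is observed.*

**3** (Locality). *The overhead of a cluster depends only on the history of that cluster.*

Multiplying all $P_\alpha$ by one number does not change the optimal order, so we do not insist that they sum to one.

A cluster has *slots* $1,\dots,k$ with one action in each. A *history* is a sequence of distinct slots with bars between some neighbours, such as $3\,1\mid 2$. A bar marks an interruption by work outside the cluster. The maximal stretches without bars are *visits*.

**Definition 1.** *A* scheme *consists of a number $k$, a non-empty set $\Pi$ of orders of the $k$ slots, and an* overhead *function $\varphi$. A history is* admissible *if, without its bars, it is a prefix of an order in $\Pi$. Each admissible history $g$ has a rational overhead $\varphi(g)$. The empty history has overhead $0$, and the overhead does not decrease when a history is extended or a bar is inserted.*

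**Definition 2.** *A scheme is* submodular *if $\Pi$ is the set of linear extensions of a partial order, $\varphi(g)$ depends only on the set of slots in $g$, and*
$$\varphi(X\cup Y)+\varphi(X\cap Y)\le\varphi(X)+\varphi(Y)$$
*for all down-sets $X,Y$ of the partial order.*

**Example 1.** *In the following schemes all orders are allowed unless otherwise stated. Overheads are given for non-empty histories and include reassembly.*

| situation | scheme | submodular |
|---|---|---|
| an ordinary cost cluster | $\varphi=1$ | yes |
| each action needs some covers removed | $\varphi=$ cost of all covers needed so far | yes |
| a support is needed once both parts are out | $k=2$; $\varphi=1$ for one slot and $5$ for both | no |
| one order is awkward | $k=2$; $\varphi=2$ if 1 follows 2, else $1$ | no |
| a new setup at every visit (Monma and Potts, 1989) | $k\ge2$; $\varphi=$ number of visits | no |
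| part 3 is reached through part 1 or part 2 | $k=3$; $\varphi=0$; slot 3 cannot be first | no |

Let $\Gamma$ be a finite set of schemes. A *model over $\Gamma$* consists of any number of top-level actions and clusters. Each cluster has a scheme from $\Gamma$ and a multiplier $\mu>0$. The cost and the probability of one of its histories are
$$C(g)=\mu\varphi(g)+\sum_{\alpha\in g}C_\alpha,\qquad P(g)=\sum_{\alpha\in g}P_\alpha .$$
In formulas we treat a top-level action as a cluster with one slot and no overhead.

A *troubleshooting sequence* $s=\langle\alpha_1,\dots,\alpha_n\rangle$ orders all actions and is admissible in every cluster. In the history that it induces on a cluster, two successive actions have a bar between them exactly when they are not adjacent in $s$.

**Definition 3.** *Let $T_i$ be the total cost of the histories induced by the first $i$ actions of $s$. The* expected cost of repair *is*
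$$\mathrm{ECR}(s)=\sum_{i=1}^n P_{\alpha_i}T_i .$$
*The problem $\mathrm{TS}(\Gamma)$ is to minimize the ECR in a given model over $\Gamma$.*

Summation by parts turns this into the usual formula with conditional costs. In scheduling terms it is the total weighted completion time on one machine.

A *plan* for a cluster is an admissible history containing all slots. A *stop* of a plan is a prefix that is empty, complete, or followed by a bar. Every admissible history is a stop of some plan. The cost of a plan $h$ in isolation is $E(h)=\sum_\alpha P_\alpha C(h_\alpha)$, where $h_\alpha$ is the prefix ending with $\alpha$.

For a run $u$ of consecutive visits, let $C(u)>0$ be the increase in cost during $u$ and let $P(u)$ be its probability. Its *efficiency* is $\mathrm{ef}(u)=P(u)/C(u)$. Starting from the visits of $h$, repeatedly merge the leftmost adjacent pair $u,v$ with $\mathrm{ef}(u)\le\mathrm{ef}(v)$. The resulting runs are the *compound actions* of $h$, and their efficiencies strictly descend.

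Let $\chi(\rho)$ be the indicator function of the interval $(0,\rho]$. Summing over the compound actions of $h$, we define
$$L_h=\sum_u C(u)\,\chi(\mathrm{ef}(u)).$$
Inner products and norms are those of $L^2(0,\infty)$. In particular,
$$\langle L_h,L_{h'}\rangle=\sum_{u\in h}\sum_{v\in h'}\min\{C(u)P(v),\,C(v)P(u)\}.\tag{1}$$

The next result restates the classical rule for merging chains of jobs.

**Proposition 1.** *The minimal ECR of a model with $\ell$ clusters is the minimum, over all choices of plans $h_1,\dots,h_\ell$, of*
$$\sum_i E(h_i)+\sum_{i<j}\langle L_{h_i},L_{h_j}\rangle .\tag{2}$$
*For any choice of plans, sorting the compound actions by descending efficiency gives a sequence with ECR at most (2).*

*Proof.* Give an interleaving of the visits of $h_1,\dots,h_\ell$ the nominal cost $\sum_iE(h_i)+\sum C(u)P(v)$. The second sum is over visits of different clusters with $u$ before $v$. For the plans induced by a sequence, this is the ECR. For other plans it is an upper bound on the ECR, since the induced plans arise by deleting bars. Hence it suffices to minimize the nominal cost.

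Suppose that $u,v$ are the next runs to be merged in some plan, and that a stretch $w$ from other clusters separates them. If $\mathrm{ef}(w)\ge\mathrm{ef}(u)$, swap $u$ and $w$. Otherwise $\mathrm{ef}(w)<\mathrm{ef}(v)$, and we swap $w$ and $v$. Neither swap raises the nominal cost or splits a run merged earlier. We may therefore keep every compound action together. Each pair from different clusters then contributes at least the minimum in (1), and sorting attains all these minima. □

## 3 THE P-OVER-C ALGORITHM FOR SUBMODULAR SCHEMES

Algorithm 1 plans each cluster as if it were alone and then sorts. For fixed $\Gamma$ the loop takes constant time per cluster, so the total is $O(n\lg n)$ arithmetic operations.

**Algorithm 1** P-over-C with schemes
```
function SCHEMEPOVERC(K1, ..., Kl)
    for each cluster Ki do
        Among the plans with a bar in every gap,
            choose a plan hi that minimizes E
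        Form the compound actions of hi
    end for
    Sort all compound actions by descending efficiency
    Return the resulting sequence of actions
end function
```

**Example 2.** *Let $\alpha_1,\alpha_2$ form a cluster with the support scheme of Example 1 and $\mu=1$. Let $\beta$ be a top-level action.*

| | $P$ | $C$ |
|---|---|---|
| $\alpha_1$ | 0.2 | 1 |
| $\alpha_2$ | 0.3 | 3 |
| $\beta$ | 0.5 | 7 |

*Here $E(1\mid2)=3.1$ and $E(2\mid1)=3.0$. Algorithm 1 returns $\langle\alpha_2,\beta,\alpha_1\rangle$ with ECR $9.9$, but $\langle\alpha_1,\beta,\alpha_2\rangle$ has ECR $9.7$.*

Thus the best plan can depend on the rest of the device. To measure this dependence, define for $r>0$
$$G_h(r)=\sum_{u\in h}\min\{rC(u),P(u)\}=P(h)+\min_{g\text{ a stop of }h}\bigl(rC(g)-P(g)\bigr).\tag{3}$$
For the second equality, note that the stop between two runs being merged is never strictly better than both the stop before them and the stop after them. Once the efficiencies descend, a best stop contains exactly the compound actions with efficiency above $r$. From (1) we get
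$$\langle L_h,L_{h'}\rangle=\sum_{v\in h'}C(v)\,G_h(\mathrm{ef}(v)).\tag{4}$$

**Definition 4.** *A plan $h$ is* dominant *if $G_h(r)\le G_{h'}(r)$ for all $r>0$ and all plans $h'$ of the same cluster.*

By (3), a plan is dominant exactly when, for every $r$, one of its stops minimizes $rC(g)-P(g)$ over all admissible histories. The following lemma is a form of the decomposition theorem of Sidney (1975) and Fokkink et al. (2019).

**Lemma 1.** *In a cluster with a submodular scheme, a plan that minimizes $E$ and has a bar in every gap is dominant.*

*Proof.* Fix $r$. The function $\Phi(X)=rC(X)-P(X)$ is submodular on the down-sets. Let $Y$ be an inclusion-maximal minimizer. Submodularity gives, for every down-set $X$,
$$\Phi(X\cup Y)\le\Phi(X),\qquad\Phi(X\cap Y)\le\Phi(X).$$
The second inequality is strict if $X\not\subseteq Y$, because then $\Phi(X\cup Y)>\Phi(Y)$.

Let $X_\alpha$ be the set of actions of the plan $h$ up to and including $\alpha$. Then
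$$rE(h)=\sum_\alpha P_\alpha\Phi(X_\alpha)+\sum_\alpha P_\alpha P(X_\alpha),$$
and the last sum is the same for all orders. Move $Y$ to the front, keeping the order inside and outside $Y$. The new order is admissible. It replaces $X_\alpha$ by $X_\alpha\cap Y$ for $\alpha\in Y$, and by $X_\alpha\cup Y$ otherwise. Unless $Y$ was already a prefix, this strictly lowers $E$. So $Y$ is a stop of $h$. □

**Theorem 1.** *If all clusters have submodular schemes, Algorithm 1 returns an optimal sequence.*

*Proof.* Take plans that minimize (2), and replace them one at a time by the plans of the algorithm. No term $E(h_i)$ increases. By Lemma 1 and (4), no inner product increases. Proposition 1 completes the proof. □

## 4 DOMINANT PLANS FORCE SUBMODULARITY

We now prove a converse of Lemma 1. In this section we fix a scheme and assume that, with $\mu=1$, it has a dominant plan for all positive action costs and probabilities.

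Let $\mathcal D$ be the family of slot sets of admissible histories. For $X\in\mathcal D$, let $\varphi^*(X)$ be the least overhead of an admissible history on $X$. We say that $w\in\mathbb R^k$ *selects* $X$ if $X$ is the unique minimizer over $\mathcal D$ of
$$\varphi^*(X)+\sum_{a\in X}w_a .$$
Every $w$ outside a finite union of hyperplanes selects a set.

**Lemma 2.** *If $w$ selects $X$, $w'$ selects $X'$, and $w_a>w'_a$ for all slots $a$, then $X\subseteq X'$.*

*Proof.* Put $P_a=w_a-w'_a$ and $C_a=w_a+P_a/r$, with $r>0$ so small that all $C_a$ are positive. Define $r'$ by $1/r'=1/r+1$. Then $C_a-P_a/r=w_a$ and $C_a-P_a/r'=w'_a$. A dominant plan must have stops on both $X$ and $X'$, so one of these sets contains the other. Adding the two optimality inequalities gives $P(X)\le P(X')$. Hence $X\subseteq X'$. □

Below, $M$ denotes a sufficiently large number.

**Lemma 3.** *$\mathcal D$ is the family of down-sets of a partial order.*

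*Proof.* Let $X,Y\in\mathcal D$. Choose a vector $w$ that selects some set $Z$ and has $w_a\in(-M^2,-M^2+1)$ on $X\cap Y$ and $w_a\in(M,M+1)$ elsewhere. Any set that misses part of $X\cap Y$ is worse than $X$, so $Z\supseteq X\cap Y$. The vector equal to $-M^2$ on $X$ and $M$ elsewhere lies strictly below $w$ and selects $X$. Lemma 2 gives $Z\subseteq X$, and likewise $Z\subseteq Y$. Thus $X\cap Y=Z\in\mathcal D$.

Next choose $w'$ selecting some $Z'$, with $w'_a\in(-M-1,-M)$ on $X\cup Y$ and $w'_a\in(M^2-1,M^2)$ elsewhere. Comparison with the empty set gives $Z'\subseteq X\cup Y$. The vector equal to $-M$ on $X$ and $M^2$ elsewhere lies strictly above $w'$ and selects $X$. So $X\subseteq Z'$, and likewise $Y\subseteq Z'$. Thus $X\cup Y\in\mathcal D$.

Write $a\preceq b$ if every member of $\mathcal D$ that contains $b$ also contains $a$. This is antisymmetric because $\mathcal D$ contains all prefixes of some order. Closure under intersection and union makes $\mathcal D$ its family of down-sets. □

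**Theorem 2.** *A scheme that has a dominant plan for $\mu=1$ and all positive action costs and probabilities is submodular.*

*Proof.* Every order in $\Pi$ is a linear extension of $\preceq$. Conversely, take any linear extension and label it $1,\dots,k$. Set $C_a=M$ and $P_a=M(k+1-a)$. For $r=k-j+\frac12$ we have
$$rC_a-P_a=M\left(a-j-\tfrac12\right).$$
The minimizers of $rC(g)-P(g)$ are therefore the histories on $\{1,\dots,j\}$ with least overhead. A dominant plan has such a stop for every $j$, so it is $1\mid2\mid\cdots\mid k$. Hence this order is in $\Pi$, and
$$\varphi(1\mid\cdots\mid j)=\varphi^*(\{1,\dots,j\}).$$
Deleting bars cannot raise the overhead or bring it below $\varphi^*$. Since the linear extension was arbitrary, $\varphi$ depends only on the set of slots.

By the usual telescoping argument it suffices to check submodularity for down-sets $X$, $X+a$ and $X+b$. Suppose that
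$$\eta=\varphi(X)+\varphi(X+a+b)-\varphi(X+a)-\varphi(X+b)>0 .$$
Let $d_a=\varphi(X+a)-\varphi(X)$, define $d_b$ similarly, and consider these vectors:

| | on $X$ | $a$ | $b$ | elsewhere |
|---|---|---|---|---|
| $w$ | $-M$ | $-d_a-\eta/3$ | $-d_b$ | $2M$ |
| $w'$ | $-2M$ | $-d_a-\eta/2$ | $-d_b-2\eta/3$ | $M$ |

Only $X$, $X+a$, $X+b$ and $X+a+b$ can be minimizers. Their values relative to $X$ are $0,-\eta/3,0,2\eta/3$ under $w$, and $0,-\eta/2,-2\eta/3,-\eta/6$ under $w'$. So $w$ selects $X+a$ and $w'$ selects $X+b$, contradicting Lemma 2. □

## 5 HARDNESS OF ALL OTHER SCHEMES

Fix a scheme that is not submodular, and let $\mu=1$. We write $\omega\in\mathbb R_{>0}^{2k}$ for the action costs and probabilities of one cluster. All constants in this section depend only on the scheme.

The reduction has three steps. First, expensive top-level actions force every cluster to choose between two tied types of plan. Second, we show that the efficiencies of three compound actions can be moved without breaking the tie. Third, we use these movements to encode a matching problem.

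A *segment* is a pair consisting of the slot set and the overhead increase of a run of consecutive visits in some plan. A segment $(B,\psi)$ has efficiency
$$\frac{\sum_{a\in B}P_a}{\psi+\sum_{a\in B}C_a}.$$
Different segments give different rational functions of $\omega$.

By Theorem 2, some $\omega$ has no dominant plan. This is witnessed by finitely many strict inequalities, which by (3) persist near $\omega$. We can therefore fix a rational $\omega_0$ that has no dominant plan and at which all segments have different efficiencies.

Choose a finite set $R$ of positive rationals that avoids these efficiencies and contains

- two points in each of the open intervals into which the efficiencies cut $(0,\infty)$, and
- for each plan $h$, a point $r$ where $G_h(r)$ is not minimal among the plans.

Let $\mathcal B$ be a closed ball of positive vectors around $\omega_0$, so small that no efficiency meets a point of $R$. The *type* of a plan is the set of segments given by its compound actions. It is constant on $\mathcal B$, and it determines $G_h$ and $L_h$ as functions of $\omega$. For $\lambda\in\mathbb R^R_{>0}$ put
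$$W_h(\omega)=\sum_{r\in R}\lambda_rG_h(r;\omega).$$
This is an affine function of $\omega$ on $\mathcal B$.

**Lemma 4.** *There is a rational $\lambda>0$ for which exactly two types minimize $W_h(\omega_0)$.*

*Proof.* The vectors $(\min\{rC(u),P(u)\})_{r\in R}$, one for each segment $u$, are linearly independent. Indeed, a combination that vanishes on $R$ vanishes on every interval between efficiencies, and each segment contributes a kink at a different point.

Types are distinct 0/1 combinations of these vectors, and three distinct 0/1 vectors are never collinear. Thus two types tie on a hyperplane of vectors $\lambda$, and three types tie on a subspace of codimension two.

Take a rational $\lambda^0>0$ outside all these hyperplanes, and consider its best type. By the choice of $R$, this type is not best on some open set of positive vectors. Choose a rational $\lambda^1$ in that set so that the line segment from $\lambda^0$ to $\lambda^1$ avoids the subspaces of codimension two. This excludes only finitely many hyperplanes for $\lambda^1$. The last point of the line segment at which the original type is best is rational, and exactly two types are best there. □

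Fix this $\lambda$ and call the two types $0$ and $1$. Let $\tau=W_1-W_0$, so that $\tau(\omega_0)=0$. Let $u_1,\dots,u_m$ be the segments that belong to exactly one of the two types. Put $\sigma_j=1$ if $u_j$ belongs to type $1$, and $\sigma_j=-1$ otherwise. We write $c_j(\omega)$ and $\rho_j(\omega)$ for the cost and the efficiency of $u_j$. Values and gradients without an argument are taken at $\omega_0$.

**Lemma 5.** *We have $m\ge3$ and $\nabla\tau\ne0$. There are non-zero rationals $\kappa_1,\dots,\kappa_m$ and a rational linear map $y$ such that*
$$\nabla\tau\cdot y(x)=0,\qquad\nabla\rho_j\cdot y(x)=\kappa_jx_j\quad(j=1,\dots,m)$$
*for all $x\in\mathbb Q^m$ with $\sum_jx_j=0$.*

*Proof.* The segments with $\sigma_j=1$ and those with $\sigma_j=-1$ partition the same non-empty set of slots, so $m\ge2$. If $m=2$, the two segments have the same slots and different overheads. Then $G_1-G_0$ never changes sign and is non-zero at the least point of $R$. This contradicts $\tau(\omega_0)=0$.

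Consider a slot $a$ in this set. It lies in exactly two of the segments, say $u_i$ and $u_j$. Restrict all gradients to the two coordinates $(C_a,P_a)$. Then $\nabla\rho_i$ and $\nabla\rho_j$ are non-zero multiples of $(\rho_i,-1)$ and $(\rho_j,-1)$, and the gradients of the other $\rho$'s vanish. In $\nabla\tau$ the contributions of $u_i$ and $u_j$ cancel unless $r$ lies between $\rho_i$ and $\rho_j$. Hence $\nabla\tau$ restricts to
$$\pm\sum_{r\in R\text{ between }\rho_i\text{ and }\rho_j}\lambda_r\,(r,-1).$$
This is a non-zero multiple of $(\bar r,-1)$, where $\bar r$ lies strictly between $\rho_i$ and $\rho_j$. So the three restricted gradients are pairwise linearly independent.

It follows that in any relation $\beta_0\nabla\tau+\sum_j\beta_j\nabla\rho_j=0$, the coefficients $\beta_0,\beta_i,\beta_j$ are all zero or all non-zero. Every segment contains a slot. Therefore a non-trivial relation has no zero coefficient, and it is unique up to scaling.

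If such a relation exists, take it rational and set $\kappa_j=1/\beta_j$. Otherwise set $\kappa_j=1$. In both cases $(0,\kappa_1x_1,\dots,\kappa_mx_m)$ is orthogonal to all relations when $\sum_jx_j=0$. It thus lies in the image of the rational matrix with rows $\nabla\tau,\nabla\rho_1,\dots,\nabla\rho_m$. A right inverse on this image gives $y$. □

**Theorem 3.** *For every scheme that is not submodular, minimizing the ECR is strongly NP-hard for models consisting of top-level actions and clusters with that scheme and multiplier $1$.*

*Proof.* We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete (Garey and Johnson, 1979, problem SP16). After the target sum is subtracted from one list, an instance consists of three multisets $X_1,X_2,X_3$ of $t$ integers each. It asks whether they can be split into $t$ triples of sum zero, each with one entry from each multiset. For $3<j\le m$, let $X_j$ consist of $t$ zeros.

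Let $I$ be the set of triples of positions whose entries sum to zero. For $i\in I$, let $x^i\in\mathbb Z^m$ list the three entries, followed by zeros. Call $A\subseteq I$ a *solution* if the multiset $\{x^i_j:i\in A\}$ equals $X_j$ for every $j$. Equal entries are interchangeable, so a solution exists exactly when the answer is yes.

Let $N$ be the maximum of $t^3$, the absolute values of the entries, and a sufficiently large integer constant. Put
$$\delta=N^{-5},\qquad\Lambda=N^9 .$$

*Step 1: encoding the triples.* For $i\in I$ let $\omega_i=\omega_0+\delta\,y(x^i)$. Since $\tau$ is affine, $\tau(\omega_i)=0$. Define
$$\begin{aligned}
D_i&=L_1(\omega_i)-L_0(\omega_i)=\sum_j\sigma_jc_j(\omega_i)\,\chi(\rho_j(\omega_i)),\\
\tilde D_i&=\sum_j\sigma_jc_j\,\chi(\rho_j+\delta\kappa_jx^i_j),\\
Z&=\sum_j\sum_{\xi\in X_j}\sigma_jc_j\,\chi(\rho_j+\delta\kappa_j\xi).
\end{aligned}$$
Corresponding coefficients of $D_i$ and $\tilde D_i$ differ by $O(\delta N)$. By Lemma 5 and Taylor's theorem, corresponding endpoints differ by $O(\delta^2N^2)$. As $\|\chi(\rho)-\chi(\rho')\|=|\rho-\rho'|^{1/2}$, we get $\|D_i-\tilde D_i\|=O(\delta N)$. Hence, for every $A\subseteq I$,
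$$\Bigl\|\sum_{i\in A}(D_i-\tilde D_i)\Bigr\|=O(\delta N^2)=O\bigl(\sqrt{\delta/N}\bigr).\tag{5}$$

If $A$ is a solution, then $\sum_{i\in A}\tilde D_i-Z=0$. Otherwise this step function has a jump of size at least $\min_jc_j$. Its possible jump points are the numbers $\rho_j+\delta\kappa_j\xi$ with integer $|\xi|\le N$, and these are at distance $\Omega(\delta)$ from each other and from zero. On one side of the jump, the function therefore has absolute value at least $\frac12\min_jc_j$ on an interval of length $\Omega(\delta)$.

Put $Q(A)=\frac12\|\sum_{i\in A}D_i-Z\|^2$. By (5) there is a constant $\gamma>0$ such that
$$Q(A)=O(\delta/N)\ \text{ if $A$ is a solution},\qquad Q(A)\ge3\gamma\delta\ \text{ otherwise}.\tag{6}$$

*Step 2: finding $Q$ in the ECR.* Take one cluster with parameters $\omega_i$ for each $i\in I$. Let $U(A)$ be the least value of (2) when the clusters in $A$ use type $1$ and the others use type $0$. Let $e_i^\theta$ be the least value of $E(h)-\frac12\|L_h\|^2$ over the plans of type $\theta$ in cluster $i$, and let $L=\sum_{i\in I}L_0(\omega_i)$. Then
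$$U(A)=\sum_{i\notin A}e_i^0+\sum_{i\in A}e_i^1+\tfrac12\Bigl\|L+\sum_{i\in A}D_i\Bigr\|^2=U_0+\sum_{i\in A}b_i+Q(A),\tag{7}$$
where
$$U_0=\sum_{i\in I}e_i^0+\tfrac12\|L\|^2-\tfrac12\|Z\|^2,\qquad b_i=e_i^1-e_i^0+\langle L+Z,D_i\rangle .$$
These rationals can be computed in polynomial time, and $b_i=O(N)$.

*Step 3: cancelling the linear terms.* Round $b_i$ to the nearest multiple $\hat b_i$ of $\delta^2$. Fix a rational vector $z$ with $\nabla\tau\cdot z=1$. The final model contains

- for each $i\in I$, a cluster with parameters $\omega_i'=\omega_i-(\hat b_i/\Lambda)z$, which lie in $\mathcal B$, and
- for each $r\in R$, a top-level action with cost $\Lambda\lambda_r$ and probability $\Lambda\lambda_rr$.

By (4), expression (2) for this model is
$$E_0+\Lambda\sum_{i\in I}W_{h_i}(\omega'_i)+U',$$
where the constant $E_0$ involves only the top-level actions and $U'$ involves only the clusters. The sum $U'$ has $O(N^2)$ terms, each bounded and Lipschitz in parameters from $\mathcal B$.

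Suppose a cluster uses a type other than $0$ and $1$. Since $\omega'_i-\omega_0=O(N^{-4})$, Lemma 4 shows that switching to type $0$ saves $\Omega(\Lambda)$ in the middle term. It changes $U'$ by only $O(N^2)$. So an optimal choice uses only types $0$ and $1$.

In the middle term, using type $1$ instead of type $0$ in cluster $i$ adds $\Lambda\tau(\omega_i')=-\hat b_i$. This cancels $b_i$ in (7) up to $\delta^2$. Replacing every $\omega_i'$ by $\omega_i$ changes $U'$ by $O(N^3/\Lambda)=O(\delta/N)$. With $V=E_0+\Lambda\sum_iW_0(\omega_i')+U_0$, Proposition 1 gives
$$\min_s\mathrm{ECR}(s)=V+\min_{A\subseteq I}Q(A)+O(\delta/N).$$
By (6), this is below $V+\gamma\delta$ for a yes-instance and above $V+2\gamma\delta$ for a no-instance. We use a multiple of $\delta^2$ between these values as the threshold.

All costs and probabilities are $O(N^9)$ and have a common denominator of size $O(N^{19})$. Normalizing the probabilities, and the threshold with them, keeps all numerators and denominators polynomial in $N$. The reduction is therefore polynomial even with unary encoding. □

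Theorems 1 and 3 together give the main result.

**Theorem 4** (Dichotomy). *Let $\Gamma$ be a fixed finite set of schemes. If all of them are submodular, Algorithm 1 solves $\mathrm{TS}(\Gamma)$ in $O(n\lg n)$ time. Otherwise $\mathrm{TS}(\Gamma)$ is strongly NP-hard.*

The case $\varphi=0$ classifies pure sequencing rules.

**Corollary 1.** *Fix a non-empty set $\Pi$ of orders of $k$ jobs. Consider minimizing total weighted completion time on one machine, with unconstrained jobs and disjoint groups of $k$ jobs, where the relative order in each group must belong to $\Pi$. The problem is solvable in $O(n\lg n)$ time if $\Pi$ is the set of linear extensions of a partial order. Otherwise it is strongly NP-hard.*

*Remark.* The hardness half needs no finiteness assumption, since one non-submodular member makes any class of schemes hard. The other half does need a restriction, because submodular costs on arbitrarily many actions are NP-hard in general (Fokkink et al., 2019).

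## 6 APPROXIMATION FOR CLUSTERS WITH AN OPENING COST

The ECR values in Theorem 3 are polynomially bounded and have a polynomial common denominator. Hence the hard cases have no fully polynomial approximation scheme unless P = NP. We now show that those with an opening cost do have an approximation scheme. The restarts at shifted, geometrically spaced times follow Sitters (2014).

In this section every scheme in $\Gamma$ allows all orders and gives every non-empty history a positive overhead. There is then a constant $\nu$ such that the largest overhead of any cluster is at most $\nu$ times the overhead of any of its non-empty histories.

Let the probabilities sum to one. Let $F_s(t)$ be the total probability of the actions of $s$ with $T_i>t$, so that $\mathrm{ECR}(s)=\int_0^\infty F_s(t)\,dt$. Fix a rational $\varepsilon\in(0,1)$ and put $t_j=(1+\varepsilon)^j$.

**Lemma 6.** *Let $J$ be an interval of at most $H$ integers, with $H$ fixed, and let $w_j\ge0$ for $j\in J$. In polynomial time we can find a sequence $s_J$ such that, for every sequence $s$,*
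$$\sum_{j\in J}w_jF_{s_J}(t_{j+1})\le\sum_{j\in J}w_jF_s(t_j).$$

*Proof.* A *configuration* of a cluster is a plan together with nested prefixes $g_j$, $j\in J$, describing the work completed by time $t_j$. Each cluster has constantly many configurations. The times $t_j$ cut the time axis into periods. A cluster is *busy* at $t_j$ if $g_j$ is not a stop. It *spans* a period if it is busy in the same visit at both ends. The configurations induced by any sequence satisfy three conditions:

1. For each $j$, the costs $C(g_j)$ sum to at most $t_j$.
2. At most one cluster is busy at each $t_j$.
3. If a cluster spans a period, no other cluster advances in that period.

Conversely, configurations that satisfy 2 and 3 can be executed without splitting a visit. In a spanned period, continue the current visit. In any other period, finish the visit in progress, perform the complete visits, and then begin the visit that is in progress at its end.

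Round each $C(g_j)$ down to a multiple of $\varepsilon t_j/n$. The three conditions then depend on $O(H)$ integer sums over the clusters, each at most $n/\varepsilon$. The objective, which is the $w$-weighted probability outside the prefixes, is additive over the clusters. Dynamic programming over these sums finds the best configurations in $(n/\varepsilon)^{O(H)}$ steps. When they are executed, the prefixes $g_j$ are completed by time $(1+\varepsilon)t_j=t_{j+1}$. □

**Theorem 5.** *Let $\Gamma$ be a fixed finite set of schemes that allow all orders and give every non-empty history a positive overhead. Then $\mathrm{TS}(\Gamma)$ has a polynomial-time approximation scheme.*

*Proof.* Scale the costs so that the cheapest action costs $1/\varepsilon$, and put $H=\lceil(1+\nu)/\varepsilon^2\rceil$. For an offset $q\in\{0,\dots,H-1\}$, cut the non-negative integers into intervals ending at the numbers congruent to $q$ modulo $H$. Let
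$$w_j=\begin{cases}(\varepsilon+1+\nu)\,t_{j+1}&\text{if }j\equiv q\pmod H,\\ \varepsilon\,t_{j+1}&\text{otherwise.}\end{cases}$$
We build a sequence $s$ by treating the intervals in increasing order. For an interval $J$ with last element $e$, append the actions that $s_J$ completes by time $t_{e+1}$, skipping those already in $s$. All actions are included after polynomially many intervals. We return the best of the $H$ sequences obtained.

Let $\Delta_J$ be the sum of $t_{e+1}$ over the intervals before $J$. The actions appended for those intervals have action costs totalling at most $\Delta_J$. The clusters containing them never accumulate more than $\nu\Delta_J$ overhead in total. While $J$ is treated, every other cluster has the same history as in $s_J$, possibly with fewer bars. So for $j\in J$, everything that $s_J$ completes by $t_{j+1}$ is completed in $s$ by
$$\theta_j=(1+\nu)\Delta_J+t_{j+1}.$$
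We have $\theta_0=1+\varepsilon$ and $\theta_{j+1}-\theta_j=w_j$. For an optimal sequence $s^*$, Lemma 6 now gives
$$\mathrm{ECR}(s)\le\theta_0+\sum_jw_jF_s(\theta_j)\le1+\varepsilon+\sum_{j\ge0}w_jF_{s^*}(t_j).$$

Let $S=\sum_{j\ge0}t_jF_{s^*}(t_j)$. Averaged over $q$, the last sum is $(1+\varepsilon)(\varepsilon+(1+\nu)/H)S\le\varepsilon(1+\varepsilon)^2S$. Since $F_{s^*}$ is non-increasing, $\varepsilon S\le(1+\varepsilon)\mathrm{ECR}(s^*)$. Also $\mathrm{ECR}(s^*)\ge1/\varepsilon$. The best offset therefore gives the ratio $\varepsilon(1+\varepsilon)+(1+\varepsilon)^3=1+O(\varepsilon)$. □

## 7 THE TREE CLUSTER MODEL

We finally allow clusters to be nested. In this section the schemes allow all orders, and their overheads depend only on the set of slots.

A *device* is a single action, a disjoint union of devices, or a cluster with a device in each slot. Such a cluster charges $\mu\varphi(X)$, where $X$ is the set of slots in which some action has been performed. The tree model of Ottosen and Jensen (2010) is the case where every cluster has one slot. We combine decomposition into modules (Sidney and Steiner, 1986) with enumeration of opening orders (Mäcker et al., 2020).

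**Theorem 6.** *Let $\Gamma$ be a fixed finite set of such schemes. If all are submodular, an optimal sequence for a device of depth $d$ can be found in $O(d\,n\lg n)$ time. Otherwise the problem is strongly NP-hard.*

*Proof.* Hardness follows from Theorem 3, so let all schemes be submodular. The slots touched by a union of two action sets are those touched by either set. The slots touched by their intersection are touched by both. As each $\varphi$ is non-decreasing and submodular, the total cost of a device is a submodular function of the action set.

We compute optimal sequences from the leaves upwards. For a union, regard each part as one large cluster with a submodular scheme. By Theorem 1 it is optimal to sort the compound actions of optimal sequences for the parts. Putting a device in a one-slot cluster adds the same amount to the ECR of all its sequences, so its optimal sequence is unchanged.

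For a cluster with $k$ slots, let $\pi$ be an order of the slots. Define $\varphi_\pi(X)$ as the overhead of the shortest prefix of $\pi$ that contains $X$. Then $\varphi_\pi\ge\varphi$, with equality along every sequence that first enters the slots in the order $\pi$. So it suffices to solve the problem with $\varphi_\pi$ for each $\pi$ and keep the best result.

The overhead $\varphi_\pi$ is that of $k$ nested one-slot clusters. The $j$th of them contains the device in slot $\pi_j$ and the next nested cluster, and it charges the $j$th increment of $\varphi$ along $\pi$. Each $\pi$ is thus handled by at most $k$ unions. The conditional costs of a sequence are updated in one pass, so every level of the tree takes $O(n\lg n)$ time. □

## 8 CONCLUSION

We have classified conditional costs in clusters of bounded size, assuming a single fault, independent actions, inside information and no questions. Submodular overheads with ordinary precedence constraints are solved by P-over-C. Every other scheme is strongly NP-hard, however small its deviation from this form.

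For the modeller, this gives a finite test. Inspecting the admissible orders and the overhead table of each kind of cluster shows whether an efficient exact algorithm can be expected. If the test fails, but all orders are allowed and the clusters have opening costs, any fixed accuracy is still attainable in polynomial time, although the exponent is large.

We have not determined the approximability of the hard schemes that forbid some orders or have non-empty histories without overhead. It is also open whether a similar classification holds when the clusters contain dependent actions or questions.

## References

Cohen, D. A., Cooper, M. C., Jeavons, P. G. and Krokhin, A. A. (2006). The complexity of soft constraint satisfaction. *Artificial Intelligence* 170.

Fokkink, R., Lidbetter, T. and Végh, L. A. (2019). On submodular search and machine scheduling. *Mathematics of Operations Research* 44. arXiv:1607.07598.

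Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Glazebrook, K. D. (1982). On a sufficient condition for superprocesses due to Whittle. *Journal of Applied Probability* 19.

Horn, W. A. (1972). Single-machine job sequencing with treelike precedence ordering and linear delay penalties. *SIAM Journal on Applied Mathematics* 23.

Johannes, B. (2005). On the complexity of scheduling unit-time jobs with OR-precedence constraints. *Operations Research Letters* 33.

Kadane, J. B. and Simon, H. A. (1977). Optimal strategies for a class of constrained sequential problems. *Annals of Statistics* 5.

Langseth, H. and Jensen, F. V. (2001). Heuristics for two extensions of basic troubleshooting. *Scandinavian Conference on Artificial Intelligence*.

Lín, V. (2011). Extensions of decision-theoretic troubleshooting: cost clusters and precedence constraints. *ECSQARU*.

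Lín, V. (2013). Decision-theoretic troubleshooting: hardness of approximation. arXiv:1304.6551.

Mäcker, A., Meyer auf der Heide, F. and Pukrop, S. (2020). Approximating weighted completion time for order scheduling with setup times. *SOFSEM*. arXiv:1910.08360.

Monma, C. L. and Potts, C. N. (1989). On the complexity of scheduling with batch setup times. *Operations Research* 37.

Ottosen, T. J. and Jensen, F. V. (2010). The cost of troubleshooting cost clusters with inside information. *UAI*. arXiv:1203.3502.

Sidney, J. B. (1975). Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research* 23.

Sidney, J. B. and Steiner, G. (1986). Optimal sequencing by modular decomposition: polynomial algorithms. *Operations Research* 34.

Sitters, R. (2014). Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. *SODA*.

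Skutella, M. (2001). Convex quadratic and semidefinite programming relaxations in scheduling. *Journal of the ACM* 48.

Smith, W. E. (1956). Various optimizers for single-stage production. *Naval Research Logistics Quarterly* 3.

Vomlelová, M. (2003). Complexity of decision-theoretic troubleshooting. *International Journal of Intelligent Systems* 18.

Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B* 42.
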